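# The Price of Unknown Lengthscales in Bayesian Optimization on Convex Domains Is $\exp(\tilde\Theta(d^{1/3}))$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) can be made no-regret without knowing the lengthscales of the kernel. However, the guarantee of Berkenkamp, Schoellig and Krause only takes effect after a burn-in period that is exponential in the dimension $d$. We determine how far this period can be shortened for the Gaussian kernel, with one lengthscale per input, on convex domains. We construct a polytope on which $O(d^{1/6}\log d)$ evaluations suffice when the lengthscales are known, while every algorithm that does not know them has linear regret for $\exp(cd^{1/3})$ evaluations. Conversely, on every convex domain, one algorithm has burn-in $\exp(\tilde O(d^{1/3}))$ whenever known lengthscales would allow a polynomial burn-in. More generally, a burn-in of $N$ becomes $\exp(d^{1/3}(\log N)^{2/3})$ in the worst case, up to powers of $\log d$ in the exponent, for $d\le N\le\exp(d^{1/4})$.

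## 1 Introduction

An objective with many tuning inputs is often sensitive to some of them and nearly flat in the others. BO expresses this by giving each input its own lengthscale. With the right lengthscales, a problem in many dimensions can require few evaluations. The right lengthscales are rarely available, so it matters how much of this efficiency survives without them.

Berkenkamp et al. (2019) showed that convergence survives. Their algorithm, A-GP-UCB, shrinks all lengthscales over time until the model contains the objective. If even one initial lengthscale is too long by a factor of two, however, their bound is trivial for the first $4^d$ evaluations. In this paper, we ask how much of this delay is inherent.

**Related work.** Wang and de Freitas (2014) treat unknown lengthscales that have a known lower bound. Ziomek et al. (2024) improve the long-run overhead of A-GP-UCB by balancing several models. They consider a single shared lengthscale, and their bound retains a factor $(\theta_0/\theta)^d$. Mild dependence on the number of candidate models is known under additional structure, such as few relevant inputs on a cube (Tyagi and Gärtner, 2013) or linear models with a well-conditioned exploration distribution (Kassraie et al., 2023).

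Lower bounds for known kernels are due to Scarlett et al. (2017) and Ma and Scarlett (2026). Locatelli and Carpentier (2018), Hadiji (2019), and Liu and Singh (2023) prove that unknown smoothness raises the exponent of the cumulative regret in fixed dimension. Their obstacle is the conflict between exploring and exploiting, whereas our lower bound also applies to algorithms that only explore. Rajaraman et al. (2024) study burn-in for ridge functions with an unknown direction. Here, the coordinate axes are known.

The constructions closest to ours use nearly orthogonal vectors to show that misspecified linear bandits are hard (Du et al., 2020; Lattimore et al., 2020), with a sparse version by Dong and Yang (2023). We borrow this idea. Our objectives, however, lie exactly in the model, and the whole unit ball of each model is easy to optimize. To our knowledge, neither of our two bounds was known.

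**Our contribution.** We compare algorithms with an oracle that knows the lengthscales. Specifically, we:

- Construct a convex domain on which the oracle needs $O(d^{1/6}\log d)$ evaluations and every other algorithm needs $\exp(cd^{1/3})$, for Gaussian and Matérn kernels;
- Give an algorithm for the Gaussian kernel that attains the exponent $1/3$ on every convex domain, without knowing the lengthscales or the norm;
- Determine how this price grows with the oracle's own cost.

Section 2 defines the burn-in, Section 3 collects the known facts we use, and Section 4 presents the results. All proofs are in the appendices.

## 2 Problem Statement

We maximize $f$ over a known, nonempty, compact, convex set $\mathcal D\subset\mathbb R^d$, where $d\ge2$. In round $t$, a possibly randomized algorithm chooses $x_t\in\mathcal D$ and observes $f(x_t)$ with independent $\mathcal N(0,1)$ noise. Computation is free. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

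**Regularity assumptions.** For lengthscales $\theta\in(0,\infty]^d$, let
$$|x|_\theta^2=\sum_{i=1}^d x_i^2/\theta_i^2,\qquad k_\theta(x,x')=\exp\left(-\tfrac12|x-x'|_\theta^2\right).$$
We assume that $f$ lies in the reproducing kernel Hilbert space (RKHS) of $k_\theta$ on $\mathcal D$, with norm $\|f\|_\theta\le B$.

**Regret.** The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. The *burn-in* $N_{\mathcal A}(\theta)$ of an algorithm $\mathcal A$ is the least integer $N\ge1$ such that
$$\mathbb E R_T\le T/4\quad\text{for all }T\ge N\text{ and all }f\text{ with }\|f\|_\theta\le1.$$
The oracle's burn-in is $N^*(\theta)=\min_{\mathcal A}N_{\mathcal A}(\theta)$. The price of unknown lengthscales is
$$P(d,N)=\sup_{\mathcal D}\ \inf_{\mathcal A}\ \sup_{\theta:\,N^*(\theta)\le N}N_{\mathcal A}(\theta).$$
This is the budget that one algorithm needs for all the problems that the oracle handles with budget $N$.

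## 3 Background

### 3.1 RKHS functions and interpolation

Let $\omega$ have independent $\mathcal N(0,\theta_i^{-2})$ entries. By the feature-space description of an RKHS (Steinwart and Christmann, 2008, Theorem 4.21), every $f$ in the RKHS has the form
$$f(x)=\operatorname{Re}\mathbb E\big[\varphi(\omega)e^{\mathrm i\omega\cdot x}\big],\qquad \mathbb E|\varphi(\omega)|^2=\|f\|_\theta^2.\tag{1}$$
This formula extends $f$ to $\mathbb R^d$. It also gives $|f(x)|\le\|f\|_\theta$ and $|f(x)-f(x')|\le\|f\|_\theta|x-x'|_\theta$.

We use Auerbach's lemma in the following form. If $V$ is an $r$-dimensional space of continuous functions on a compact set $Y$, then there are $y_1,\dots,y_r\in Y$ with
$$|v(y)|\le\sum_{j=1}^r|v(y_j)|\qquad\text{for all }v\in V,\ y\in Y.\tag{2}$$
To see this, choose the points that maximize the absolute interpolation determinant and apply Cramer's rule.

### 3.2 Regret bounds

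The information capacity $\gamma_t$ is the maximum of $\frac12\log\det(I+K)$ over kernel matrices $K$ of $t$ points. Given a valid norm bound $B$, GP-UCB has regret
$$O\big(B\sqrt{T\gamma_T}+\sqrt{T\gamma_T(\gamma_T+\log(1/\delta))}\big)$$
with probability at least $1-\delta$ (Chowdhury and Gopalan, 2017, Theorem 3). For the Matérn kernel with $\nu>1$ on $[0,1]^d$, one has $\gamma_T=O(T^{d(d+1)/(2\nu+d(d+1))}\log T)$ (Srinivas et al., 2012, Theorem 5).

A-GP-UCB divides an initial guess $\theta_0$ by an increasing function $g(t)$. Let $G=\max_i[\theta_0]_i/\theta_i$, and let the norm bound and its initial guess equal one. The bound in Theorem 1 of Berkenkamp et al. (2019) is then at least $2g^{-1}(G)+2g(T)^d\sqrt T$. For any choice of $g$, it exceeds $T/4$ unless $T\ge G^{2d}$.

## 4 The Price of Unknown Lengthscales

We begin with the example.

**Theorem 1.** *Let $a\ge2$ and $s\ge1$ be integers with $8a^2s\le d$. There are a full-dimensional polytope $\mathcal D$ with vertices in $\{0,1\}^d$ and a set $\Theta\subset\{\sqrt a/2,\,a/2\}^d$ with the following properties.*

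1. *For every algorithm and every $T\le e^{s/4}/18$, there are $\theta\in\Theta$ and $f$ with $\|f\|_\theta=1$ such that*
$$\mathbb E\Big[\max f-\max_{t\le T}f(x_t)\Big]\ge\tfrac12,\qquad\text{and hence}\qquad \mathbb ER_T\ge T/2.$$
2. *Every $\theta\in\Theta$ has $N^*(\theta)\le d^{C(1+s/a)}$. If $a\ge8192s$, then $N^*(\theta)\le C\sqrt s\log(2s)$.*

The choice $a=8192s$ and $s\asymp d^{1/3}$ separates $O(d^{1/6}\log d)$ from $\exp(cd^{1/3})$. The vectors in $\Theta$ are permutations of one another. Thus the algorithm may know the norm and the values of all the lengthscales. It lacks only their assignment to the inputs.

Intuitively, the polytope has exponentially many spikes. Each $\theta\in\Theta$ makes one spike long and all the others short. The oracle therefore sees an almost one-dimensional domain, while any other algorithm must inspect the spikes one at a time.

The next result shows that no convex domain is much worse.

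**Theorem 2.** *For every $\mathcal D$ there is an algorithm, depending only on $\mathcal D$, with the following property. Let $\|f\|_\theta\le B$ with $B\ge1$, let $\epsilon\in(0,1)$, and put $\ell^*=1+\log N^*(\theta)$. Then $\mathbb ER_T\le\epsilon T$ whenever*
$$\log T\ \ge\ C\Big[\big(d^{1/3}(\ell^*)^{2/3}+(\ell^*)^2\big)\log(d\ell^*)+\log\frac B\epsilon\Big]\log d.\tag{3}$$
*The same holds with $N^*(\theta)$ replaced by any integer $t\ge3$ for which $\gamma_t(\theta)\le t/4$.*

*Given $\eta\in(0,1/4]$, the algorithm can also be chosen so that $\mathbb ER_T=O(T^{1/2+\eta})$ for each fixed $f$. The constant in (3) then depends on $\eta$.*

No initial guess appears in (3), and only the complexity of the true lengthscales matters. On the example above, the default guess $\theta_0=\operatorname{diam}(\mathcal D)$ of A-GP-UCB gives $G\ge2\sqrt s$. Its bound therefore needs $\log T=\Omega(d\log d)$, compared with $\tilde O(d^{1/3})$ in (3). Together, the two theorems determine the price.

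**Corollary 3.** *For all sufficiently large $d$ and all $d\le N\le\exp(d^{1/4})$,*
$$c\,\frac{d^{1/3}(\log N)^{2/3}}{(\log d)^{2/3}}\ \le\ \log P(d,N)\ \le\ C\,d^{1/3}(\log N)^{2/3}(\log d)^2.$$

### 4.1 Covering the domain for all lengthscales at once

Let $\ell(\theta)$ be the least integer $\ell\ge1$ such that $\mathcal D$ can be covered by at most $e^\ell$ sets of $|\cdot|_\theta$-diameter at most $\sqrt\ell$. We show in Lemma 4 that $\ell(\theta)=O(\ell^*)$. This cover depends on $\theta$. The main step toward Theorem 2 is to remove that dependence.

**Proposition 4.** *For an integer $\ell\ge1$, let $L(\ell)=C_0(d^{1/3}\ell^{2/3}+\ell^2)\log(d\ell)$, where $C_0$ is a sufficiently large absolute constant. There is a family of at most $e^{L(\ell)}$ subsets of $\mathcal D$ such that, whenever $\ell(\theta)\le\ell$, every point of $\mathcal D$ lies in a member of squared $|\cdot|_\theta$-diameter at most $L(\ell)$.*

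The exponent comes from balancing three costs, ignoring logarithms. We first merge $d/m$ lengthscale vectors into one that is short enough for every candidate, except in $m$ coordinates. Covering the domain for the merged vector takes $d\ell/m$ bits. Fixing $m\ell/\rho$ of the exceptional coordinates then reduces their contribution to the squared diameter to $\rho$. Finally, learning $f$ on a set of squared diameter $\rho$ takes $d^{O(\rho)}$ evaluations. The three quantities $d\ell/m$, $m\ell/\rho$ and $\rho$ balance at $(d\ell^2)^{1/3}$.

A *cell* is a nonempty compact convex subset of $\mathcal D$. A family of cells *resolves* a set $\Theta$ of lengthscale vectors *at level $n$* if:

- it has at most $d^n$ members; and
- for all $\theta,\theta'\in\Theta$, every point of $\mathcal D$ lies in a cell whose squared diameter is at most $n/41$ in both $|\cdot|_\theta$ and $|\cdot|_{\theta'}$.

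Let $\kappa=15(d+1)$. Lemma 2 assigns to each cell $Q$ a set $X(Q,n)\subset Q$ of at most $(d+1)^{2n}$ points, which does not depend on the lengthscales.

> **Algorithm 1**
>
> **Input:** sets $\Theta_1\subset\Theta_2\subset\cdots$ and families $\mathcal Q_n$ that resolve $\Theta_n$ at level $n$.
>
> **For** phases $n=1,2,\dots$, each of length $\kappa^{17n}$:
> 1. Evaluate each point of $X_n=\bigcup_{Q\in\mathcal Q_n}X(Q,n)$ exactly $\kappa^{13n}$ times. Let $\hat y(x)$ be the averages.
> 2. Let $\mathcal F_n$ consist of $0$ and all $h$ with $\|h\|_\theta\le e^{n/2}$ for some $\theta\in\Theta_n$.
> 3. Choose $\hat f\in\mathcal F_n$ that minimizes $\max_{X_n}|\hat f-\hat y|$ to within $\kappa^{-5n}$.
> 4. Evaluate a maximizer of $\hat f$ for the rest of the phase.

For measurability, $\hat f$ is taken from a fixed countable subset of $\mathcal F_n$ that is dense in the uniform norm.

### 4.2 Practical Considerations and Discussion

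**Other kernels.** The separation between $O(d^{1/6}\log d)$ and $\exp(cd^{1/3})$ also holds for every Matérn kernel, with constants that depend on $\nu$ (Appendix B). Theorem 2 is proved only for the Gaussian kernel.

**Scope.** The lower bound uses a specially constructed polytope and makes no claim about boxes. It shows that a polynomial guarantee relative to the oracle needs an assumption on the domain beyond convexity. Algorithm 1 establishes how many evaluations suffice, but it is not computationally efficient.

## 5 Conclusion and Future Work

For problems that are polynomially solvable with known lengthscales, the exponential burn-in in the A-GP-UCB guarantee can be reduced to $\exp(\tilde O(d^{1/3}))$ on convex domains, and the exponent $1/3$ is optimal. We leave open the exact power of $\log d$, the range $N>\exp(d^{1/4})$, and matching upper bounds for Matérn kernels or nonconvex domains.

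## Appendix A. Testing and Estimation

In the appendices, we identify $\theta$ with its weight vector $u=(\theta_i^{-2})_i\in[0,\infty)^d$. We write $|x|_u$, $k_u$, $\|f\|_u$ and $\ell(u)$ accordingly.

The first lemma is the standard change-of-measure argument (Auer et al., 2002; Scarlett et al., 2017).

**Lemma 1.** *Let $f_1,\dots,f_M:\mathcal D\to[0,1]$ be continuous, with $\frac1M\sum_jf_j(x)^2\le\delta$ for all $x$. For every algorithm and every $T\le1/(9\delta)$, there is a $j$ such that $\mathbb E\max_{t\le T}f_j(x_t)\le1/2$ when the objective is $f_j$.*

*Proof.* Let $\mathbb P_j$ be the law of the first $T$ rounds under $f_j$, and let $\mathbb P_0$ be the law under $f=0$. Put $v_j=\mathbb E_0\sum_{t\le T}f_j(x_t)^2$. Some $j$ has $v_j\le T\delta\le1/9$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=v_j/2$. By the inequalities of Pinsker and Jensen,
$$\mathbb E_j\max_t f_j(x_t)\le\mathbb E_0\max_tf_j(x_t)+\tfrac12\sqrt{v_j}\le\tfrac32\sqrt{v_j}\le\tfrac12.\qquad\blacksquare$$

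Next we recover a function from its Taylor polynomial, in the spirit of Vybíral (2014). We sample a shrunken copy of the cell, so that interpolation does not amplify the remainder too much.

**Lemma 2.** *For every cell $Q$ and integer $n\ge1$, there is a set $X=X(Q,n)\subset Q$ with $|X|\le(d+1)^{2n}$ and the following property. If $Q$ has squared diameter at most $n/41$ in both $|\cdot|_u$ and $|\cdot|_{u'}$, then*
$$\max_Q|f-f'|\le\kappa^{4n}\max_X|f-f'|+2e^{-n}\big(\|f\|_u+\|f'\|_{u'}\big).$$

*Proof.* Fix $z\in Q$. Put $\Lambda=(11(d+1))^2$, $\lambda=1/(e\Lambda)$ and $Q'=z+\lambda(Q-z)\subset Q$. The polynomials of degree at most $2n$ form a space of dimension at most $(d+1)^{2n}$. Let $X\subset Q'$ be given by (2) for their restrictions to $Q'$.

Write $h=f-f'$, $M=\|f\|_u+\|f'\|_{u'}$ and $\delta=\max_X|h|$. Extend $f$ and $f'$ by (1), and let $p_j$ be the Taylor polynomial of $h$ at $z$ of degree less than $j$. The corresponding remainder of $e^{\mathrm i\tau}$ is at most $|\tau|^j/j!$. By (1) and Cauchy–Schwarz, the remainder of $f$ at $z+v$ is at most
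$$\|f\|_u|v|_u^j\frac{\sqrt{(2j-1)!!}}{j!}\le\|f\|_u\Big(\frac{2e|v|_u^2}{j}\Big)^{j/2},$$
where we used $(2j-1)!!\le2^jj!$ and $j!\ge(j/e)^j$. The same holds for $f'$. Since $2e/41\le e^{-2}$,
$$\max_Q|h-p_n|\le Me^{-n},\qquad\max_{Q'}|h-p_{2n}|\le M\lambda^{2n}.$$
It follows from (2) that $\max_{Q'}|p_{2n}|\le(d+1)^{2n}(\delta+M\lambda^{2n})$.

Now consider a univariate polynomial of degree at most $q$ that is bounded by $1$ on $[0,1]$. Lagrange interpolation at the points $i/q$ bounds the sum of its absolute coefficients by
$$\sum_{i=0}^q\frac{(2q)^q}{i!(q-i)!}=\frac{(4q)^q}{q!}\le11^q.$$
Fix $x\in Q$ and apply this with $q=2n$ to $p_{2n}(z+\tau\lambda(x-z))=\sum_j\alpha_j\tau^j$. We obtain $\sum_j|\alpha_j|\le\Lambda^n(\delta+M\lambda^{2n})$. Since $p_n(x)=\sum_{j<n}\alpha_j\lambda^{-j}$,
$$|h(x)|\le Me^{-n}+\lambda^{-n}\Lambda^n(\delta+M\lambda^{2n})=2Me^{-n}+(e\Lambda^2)^n\delta.$$
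Finally, $e\Lambda^2\le\kappa^4$. $\blacksquare$

**Lemma 3.** *Let $u\in\Theta_{n_1}$ and $\|f\|_u\le B$ with $B\ge1$. Put $n_0=\max(n_1,\lceil2\log B\rceil)$ and $\zeta=1/(36\log\kappa)$. Then Algorithm 1 satisfies*
$$\mathbb ER_T\le B\kappa^{17n_0}+4B\kappa^{16}T^{16/17}+15T^{1-\zeta}.\tag{4}$$
*In particular, for $\epsilon\in(0,1)$, we have $\mathbb ER_T\le\epsilon T$ once $\log T\ge C(n_1+\log(B/\epsilon))\log d$.*

*Proof.* Each round costs at most $2B$. The phases before $n_0$ last at most $2\kappa^{17(n_0-1)}$ rounds, which gives the first term.

Since $|X_n|\le\kappa^{3n}$, step 1 takes at most $\kappa^{16n}$ rounds. If $T$ lies in phase $n$, then $T\ge\kappa^{17(n-1)}$. Hence step 1 has taken at most $2\kappa^{16n}\le2\kappa^{16}T^{16/17}$ rounds in total, which gives the second term.

Consider step 4 of a phase $n\ge n_0$, so that $f\in\mathcal F_n$. Bounding a maximum by a root sum of squares,
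$$\mathbb E\max_{X_n}|\hat y-f|\le(\kappa^{3n}\kappa^{-13n})^{1/2}=\kappa^{-5n}.$$
By step 3, $\mathbb E\max_{X_n}|\hat f-f|\le3\kappa^{-5n}$. Every point of $\mathcal D$ lies in a cell where Lemma 2 applies to $f$ and $\hat f$. Thus
$$\mathbb E\max_{\mathcal D}|\hat f-f|\le3\kappa^{-n}+4e^{-n/2}\le7e^{-n/2}.$$
A round $t$ of step 4 therefore costs at most $14e^{-n/2}$ in expectation. This is at most $14t^{-\zeta}$, because $t\le\kappa^{18n}$. Summing over $t\le T$ gives the third term. Under the stated condition on $T$, each term of (4) is at most $\epsilon T/3$. $\blacksquare$

## Appendix B. Proof of the Lower Bound

**Construction.** Let $m=as$. Let $W\subset\{1,\dots,8a\}^m$ be a maximal set of words, any two of which agree in fewer than $s$ positions. A uniformly random word agrees with a given word in at least $s$ positions with probability at most
$$\binom ms(8a)^{-s}\le(e/8)^s\le e^{-s}.$$
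By maximality, $|W|\ge e^s$.

We turn words into sets as in Kautz and Singleton (1964). Label $8am\le d$ of the coordinates by pairs (position, letter). Let $S_w=\{(i,w_i):i\le m\}$, and let $z_w$ be its indicator vector. With $e_1,\dots,e_d$ the standard basis, define
$$\mathcal D=\operatorname{conv}\big(\{z_w:w\in W\}\cup\{0,e_1,\dots,e_d\}\big),\qquad u^w_i=\begin{cases}4/a,&i\in S_w,\\4/a^2,&i\notin S_w.\end{cases}$$
Let $\Theta$ correspond to $\{u^w:w\in W\}$.

Each generator of $\mathcal D$ other than $z_w$ has at most $s$ ones in $S_w$ and at most $m$ ones in total. Hence every convex combination $v$ of these other generators satisfies
$$\sum_{i\in S_w}v_i\le s,\qquad|v|_{u^w}^2\le\frac{4s}a+\frac{4m}{a^2}=\frac{8s}a,\qquad\text{whereas}\quad|z_w|^2_{u^w}=4s.\tag{5}$$

*Proof of Theorem 1, part 1.* The function $f_w=k_{u^w}(\cdot,z_w)$ has norm one and maximum one. Fix $x\in\mathcal D$ and one representation of $x$ as a convex combination of the generators. Let $\lambda_w$ be the coefficient of $z_w$, so that $x=\lambda_wz_w+(1-\lambda_w)v$ with $v$ as in (5). By Cauchy–Schwarz and $s\le m/2$,
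$$|x-z_w|^2_{u^w}\ge(1-\lambda_w)^2\,\frac4a\,\frac{(m-s)^2}m\ge(1-\lambda_w)^2s.$$
At most one $w$ has $\lambda_w>1/2$, and all the others have $f_w(x)^2\le e^{-s/4}$. Therefore
$$\frac1{|W|}\sum_wf_w(x)^2\le e^{-s}+e^{-s/4}\le2e^{-s/4},$$
and Lemma 1 gives the claim. $\blacksquare$

*Proof of Theorem 1, part 2.* Measure distances in $|\cdot|_{u^w}$. By (5), all of $\mathcal D$ lies within $\sqrt{8s/a}$ of the segment $[0,z_w]\subset\mathcal D$, which has length $2\sqrt s$.

Cut the segment into $\lceil2\sqrt s\rceil\le d$ pieces of length at most one. Their closed $\sqrt{8s/a}$-neighborhoods in $\mathcal D$ are cells of squared diameter at most $2+64s/a$. They resolve $\{u^w\}$ at every level $n\ge n_1=\lceil41(2+64s/a)\rceil$. Apply Lemma 3 with $\Theta_n=\{u^w\}$ for $n\ge n_1$, and with $\Theta_n=\emptyset$ and $\mathcal Q_n=\{\mathcal D\}$ before that. This gives $N^*\le d^{C(1+s/a)}$.

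If $a\ge8192s$, then $\sqrt{8s/a}\le1/32$. A grid of $O(\sqrt s)$ points on the segment therefore comes within $1/16$ of every point of $\mathcal D$. Every $f$ in the unit ball is $1$-Lipschitz, so some grid point is $1/16$-optimal. Evaluate each grid point $O(\log(2s))$ times, so that the expected largest error of the averages is at most $1/32$. Then repeat the empirically best point forever. This gives $\mathbb ER_T\le C\sqrt s\log(2s)+T/8$, which proves the second bound. $\blacksquare$

**Matérn kernels.** The Matérn kernel equals $\mathbb E\exp(-V|x-x'|_u^2/2)$, where $1/V$ is Gamma distributed with shape and rate $\nu$. This law does not depend on $d$. Choose $v_0>0$ with $\mathbb P(V\ge v_0)\ge0.9$, and let
$$f_w(x)=\mathbb E\big[\mathbf 1\{V\ge v_0\}\exp(-V|x-z_w|_{u^w}^2/2)\big].$$
This is a section of a kernel whose difference from the Matérn kernel is positive semidefinite, so its Matérn norm is at most one. Moreover, $f_w(z_w)\ge0.9$, and the average of $f_w(x)^2$ over $w$ is at most $e^{-s}+e^{-v_0s/4}$. Lemma 1 gives $\mathbb ER_T\ge0.4T$ for $T\le e^{c_\nu s}/18$.

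The unit ball has a modulus of continuity in $|\cdot|_u$ that depends only on $\nu$. The grid argument therefore gives $N^*\le C_\nu\sqrt s\log(2s)$ when $a\ge C_\nu s$.

## Appendix C. Proof of the Upper Bound

### C.1 Geometry of an easy problem

Decreasing the entries of $u$ cannot increase $\ell(u)$. Since $|x|^2_{u+u'}=|x|_u^2+|x|_{u'}^2$, intersecting two covers shows that
$$\ell(u+u')\le\ell(u)+\ell(u').\tag{6}$$

**Lemma 4.** *Let $M=18N^*(u)$, or let $M\ge3$ be an integer with $\gamma_M(u)\le M/4$. Then $\ell(u)\le\lceil16\log M\rceil$.*

*Proof.* Suppose that $z_1,\dots,z_M\in\mathcal D$ have pairwise distances greater than $2\sqrt{\log M}$.

In the first case, every $x$ is within $\sqrt{\log M}$ of at most one $z_j$. The functions $k_u(\cdot,z_j)$ then satisfy Lemma 1 with $\delta=2/M$. Every algorithm has regret at least $T/2$ on one of them at $T=N^*(u)$, which is a contradiction.

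In the second case, the kernel matrix of these points has off-diagonal entries at most $M^{-2}$, so its eigenvalues are at least $2/3$. Then $\gamma_M\ge\frac M2\log\frac53>M/4$, which is again a contradiction.

Thus a maximal separated set has fewer than $M$ points. The balls of radius $2\sqrt{\log M}$ around its points cover $\mathcal D$. $\blacksquare$

For the next two lemmas, fix $u$ and an integer $\ell\ge\ell(u)$. Let $\|\cdot\|$ be the Euclidean norm, and put
$$K_u=\big\{(\sqrt{u_i}(x_i-x'_i))_{i\le d}:x,x'\in\mathcal D\big\}.$$
This set is convex and symmetric. It is covered by at most $e^{2\ell}$ sets of diameter at most $2\sqrt\ell$.

**Lemma 5.** *There is a subspace $V\subset\mathbb R^d$ with $\dim V<\ell$ such that every point of $K_u$ is within $31\ell$ of $V$.*

*Proof.* Otherwise, we can choose $v_1,\dots,v_\ell\in K_u$, each farther than $31\ell$ from the span of its predecessors. The convex hull of the points $\pm v_j$ lies in $K_u$. Its $\ell$-dimensional volume exceeds $(62\ell)^\ell/\ell!\ge62^\ell$.

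On the other hand, an $\ell$-dimensional ball of radius $2\sqrt\ell$ has volume at most $(8\pi e)^{\ell/2}$. The cover therefore bounds the volume of the hull by $(e^2\sqrt{8\pi e})^\ell<62^\ell$. $\blacksquare$

The next lemma shows that a few coordinates control all the others. Its second part uses sampling by leverage scores (Drineas et al., 2008).

**Lemma 6.**

*(a) There is a set $S$ of fewer than $\ell$ coordinates such that every $y\in K_u$ with $|y_i|\le1$ on $S$ has $\max_i|y_i|\le63\ell^2$.*

*(b) Suppose that $u$ has at most $m$ nonzero entries, and let $\rho\ge7688\ell^2$. There is a set $S$ of at most $96(m\ell/\rho+\ell^2)$ coordinates such that every $y\in K_u$ with $\sum_{i\in S}y_i^2\le1$ has $\|y\|^2<\rho$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace $V$ of Lemma 5. For $y\in K_u$, write $v=\Pi y$, so that $\|y-v\|\le31\ell$.

(a) Apply (2) to $V$, viewed as a space of functions on $\{1,\dots,d\}$, to obtain $S$. On $S$ we have $|v_i|\le32\ell$. Hence $|v_i|\le32\ell^2$ and $|y_i|\le63\ell^2$ for all $i$.

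(b) Let $Z=\{y\in K_u:\|y\|^2=\rho\}$. Since $K_u$ is convex and contains $0$, it suffices to ensure that $\sum_{i\in S}y_i^2>1$ on $Z$. Choose one representative of $Z$ from each covering set that meets $Z$. By the triangle inequality, it suffices that each of these at most $e^{2\ell}$ representatives has $\sum_{i\in S}y_i^2>9\ell$.

Let $\tau_i=\|\Pi e_i\|^2$, so that $\sum_i\tau_i<\ell$, and let $\alpha=48\ell/\rho\le1$. Include each $i$ in the support of $u$ in $S$ independently, with probability
$$p_i=\min\{1,\alpha(1+\rho\tau_i)\}.$$
Then $\mathbb E|S|\le48(m\ell/\rho+\ell^2)$. By Markov's inequality, $S$ is too large with probability at most $1/2$.

Fix a representative $y$, and let $H=\{i:0<|y_i|\le2|v_i|\}$. Outside $H$ we have $|y_i|\le2|y_i-v_i|$, so
$$\sum_{i\notin H}y_i^2\le4(31\ell)^2\le\rho/2.$$
Put $b_i=y_i^2/4$. Then $\sum_{i\in H}b_i\ge\rho/8$, and $b_i\le v_i^2\le\rho\tau_i$ on $H$.

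We claim that $\mathbb E\exp(-b_i\mathbf 1\{i\in S\})\le e^{-\alpha b_i}$ for $i\in H$. If $p_i=1$, this follows from $\alpha\le1$. Otherwise $p_i\ge\alpha(1+b_i)$, and the inequality $1-e^{-b}\ge b/(1+b)$ gives
$$1-p_i(1-e^{-b_i})\le1-\alpha b_i\le e^{-\alpha b_i}.$$
By the exponential Markov inequality,
$$\mathbb P\Big(\sum_{i\in S}y_i^2\le9\ell\Big)\le e^{9\ell/4-\alpha\rho/8}=e^{-15\ell/4}.$$
Some representative fails with probability at most $e^{-7\ell/4}<1/2$. Hence a suitable $S$ exists. $\blacksquare$

### C.2 Proof of Proposition 4

For a nonempty compact $Q\subset\mathcal D$, let $w_i(Q)$ be its width in coordinate $i$. We define a *$(p,q)$-slice* of $Q$ as follows. Divide the range of each coordinate on $Q$ into $q$ equal closed intervals. Choose at most $p$ coordinates and one interval for each, and keep the points of $Q$ that lie in the chosen intervals. There are at most $(1+dq)^p$ such slices.

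Set
$$A=63\ell^2,\qquad m=(d^2\ell)^{1/3},\qquad\rho=(d\ell^2)^{1/3}+7688\ell^2,\qquad J=1+\log_2(dA^2).$$

**Step 1: bounding the widths.** Take all nonempty $(\ell,\lceil e^{2\ell}\rceil)$-slices $Q$ of $\mathcal D$. Call $u$ *admissible* for $Q$ if $\ell(u)\le\ell$ and $\sqrt{u_i}\,w_i(Q)\le A$ for all $i$.

Let $\ell(u)\le\ell$ and $z\in\mathcal D$. Each coordinate projection of $\mathcal D$ is an interval, so the cover defining $\ell(u)$ gives
$$\sqrt{u_i}\,w_i(\mathcal D)\le e^\ell\sqrt\ell\le e^{2\ell}.\tag{7}$$
Take a slice that contains $z$ and uses the coordinates from Lemma 6(a). By (7), the scaled difference of any two of its points is at most one in those coordinates. Hence $u$ is admissible for this slice.

**Step 2: merging weights.** This step is in the spirit of the container method (Kleitman and Winston, 1982). Fix a slice $Q$ from Step 1, write $w_i=w_i(Q)$, and let $I=\{i:w_i>0\}$. Start with $\bar u_i=1/(dw_i^2)$ on $I$ and $\bar u_i=0$ elsewhere. While some admissible $u$ has $u_i>\bar u_i$ for more than $m$ indices in $I$, replace $\bar u$ by $\bar u+u$.

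Whenever an index $i$ is exceeded in this way, $\bar u_i$ was below $A^2/w_i^2$ and at least doubles. Each index is therefore exceeded at most $J$ times, and the process stops after $r\le dJ/m$ updates. In particular, $r\ell\le J(d\ell^2)^{1/3}\le J\rho$.

For the initial $\bar u$, the set $Q$ has squared diameter at most one. Intersect $Q$ with the covers belonging to the $r$ added vectors. This covers $Q$ by at most $e^{J\rho}$ *pieces*, each of squared $|\cdot|_{\bar u}$-diameter at most $1+J\rho$.

**Step 3: fixing exceptional coordinates.** The final family consists of all intersections of a piece of $Q$ with a $(\lfloor96\rho\rfloor,\lceil A\sqrt d\rceil)$-slice of $Q$, as $Q$ ranges over the slices of Step 1. The logarithm of its size is at most
$$\ell\log\big(1+d\lceil e^{2\ell}\rceil\big)+J\rho+96\rho\log\big(1+d\lceil A\sqrt d\rceil\big)\le L(\ell).$$

Let $\ell(u)\le\ell$ and $z\in\mathcal D$. Choose $Q\ni z$ for which $u$ is admissible. Let $u'$ equal $u$ on $\{i\in I:u_i>\bar u_i\}$ and vanish elsewhere. By the stopping rule, $u'$ has at most $m$ nonzero entries. Also $\ell(u')\le\ell$. Since $m\ell/\rho\le(d\ell^2)^{1/3}$, Lemma 6(b) applied to $u'$ gives a set $S$ with $|S|\le96\rho$.

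Choose a piece and a slice along $S$ that both contain $z$. Any two points $x,x'$ of their intersection satisfy
$$\sum_{i\in S}u_i'(x_i-x_i')^2\le\sum_{i\in S}\frac{u_iw_i^2}{A^2d}\le1.$$
Thus $|x-x'|^2_{u'}<\rho$. The two points agree outside $I$, so
$$|x-x'|_u^2\le|x-x'|^2_{\bar u}+|x-x'|^2_{u'}\le1+J\rho+\rho\le L(\ell).\qquad\blacksquare$$

### C.3 Proof of Theorem 2

**Burn-in.** Let $\Theta_n=\{u:41L(2\ell(u))\le n\}$. If this set is empty, take $\mathcal Q_n=\{\mathcal D\}$. Otherwise, let $\ell_n$ be the largest value of $\ell(u)$ on $\Theta_n$, and apply Proposition 4 with $2\ell_n$. Replace each nonempty member of the family by its closed convex hull. This hull is a cell and has the same diameter in every $|\cdot|_u$.

There are at most $e^{n/41}\le d^n$ cells. For $u,u'\in\Theta_n$, (6) gives $\ell(u+u')\le2\ell_n$. A diameter in $|\cdot|_{u+u'}$ bounds the diameters in both $|\cdot|_u$ and $|\cdot|_{u'}$, so the cells resolve $\Theta_n$ at level $n$. Lemma 3 now applies with $n_1=\lceil41L(2\ell(u))\rceil$. Lemma 4 turns its conclusion into both versions of (3).

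**Long-run rate.** Shift and rescale the coordinates so that $\mathcal D\subset[0,1]^d$ and each width is zero or one. This does not change the problem. Set $u_i=0$ where the width is zero. With $\ell=\ell(u)$, (7) gives $\sqrt{u_i}\le e^{2\ell}$.

Choose a Matérn kernel for which $q=\nu+d/2$ is an integer and $\gamma_T=O(T^{\eta/2})$. Its RKHS on $\mathbb R^d$ is the Sobolev space of order $q$, with an equivalent norm. By (1), the derivatives of $f$ up to order $q$ are bounded by a constant times $Be^{2\ell q}$. After multiplication by a fixed smooth cutoff, $f$ has Matérn norm at most $C'Be^{2\ell q}$, where $C'$ depends only on $d$ and $\eta$.

Run Algorithm 1 until time $2^{j_0}$. On each later block $(2^j,2^{j+1}]$, restart GP-UCB with this Matérn kernel, norm bound $2^{\eta j/2}$, and $\delta=2^{-j}$. Choose $j_0=j_0(d,\eta)\ge1$ so large that, for all $j\ge j_0$:

- $C'e^{2q\sqrt j}\le2^{\eta j/4}$; and
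- the regret bound of Section 3.2 for block $j$ is at most $2^{j(1/2+\eta)}$.

The norm bound is valid in every block with $j\ge\ell^2+(4/\eta)\log_2B$. The earlier blocks last at most $2\cdot2^{\ell^2}B^{4/\eta}$ rounds in total. In each valid block, the failure event costs at most $2B$ in expectation. The expected regret after the switch is therefore at most
$$4\cdot2^{\ell^2}B^{1+4/\eta}+4T^{1/2+\eta}+2B\log_2T.$$
The regret before the switch is bounded both by (4) and by $2B\cdot2^{j_0}$. The first bound preserves (3), with a constant depending on $\eta$. The second gives $\mathbb ER_T=O(T^{1/2+\eta})$ for fixed $f$. $\blacksquare$

### C.4 Proof of Corollary 3

For the upper bound, take $B=1$ and $\epsilon=1/4$ in Theorem 2. We have $\ell^*\le2\log N\le2d^{1/4}$. Hence $(\ell^*)^2\le Cd^{1/3}(\ell^*)^{2/3}$ and $\log(d\ell^*)\le C\log d$.

For the lower bound, let $C_1\ge1$ be the constant in part 2 of Theorem 1, and put $r=\log N/(2C_1\log d)$.

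- If $r<1$, take $s=\lfloor(d/2^{29})^{1/3}\rfloor$ and $a=8192s$. For large $d$, every $\theta\in\Theta$ has $N^*(\theta)\le d\le N$.
- If $r\ge1$, take $a=\lfloor(d/(8r))^{1/3}\rfloor$ and $s=\lfloor ar\rfloor$. Since $r\le d^{1/4}$, we have $a\ge2$ for large $d$. Every $\theta\in\Theta$ has $N^*(\theta)\le d^{2C_1r}=N$.

In both cases, $8a^2s\le d$ and $s\ge cd^{1/3}r^{2/3}$. Part 1 of Theorem 1 gives $P(d,N)>\lfloor e^{s/4}/18\rfloor$, which proves the claim. $\blacksquare$
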